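# Characterization and Identification of Causal Effects from One Soft Intervention without the Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects are usually identified from a causal graph that is assumed to be known. Kocaoglu, Jaber, Shanmugam and Bareinboim (2019) read the do-calculus in reverse to learn features of this graph from soft interventions, but their equivalence class can leave the effect of interest undetermined. We characterize the effects $P(y\mid do(x))$ that can be recovered when the graph, the latent variables and the intervened mechanisms are all unknown. We assume positive distributions and a faithfulness condition, which holds for almost every model with large enough finite state spaces.

Given observational data and one soft intervention on the treatments, we show that any reweighting formula passing two tests equals the causal effect. We then show that any graph which fits both distributions, and contains no hedge and no *bridge*, gives the correct effect, even if the graph is wrong. Conversely, if the true graph contains a hedge or a bridge, then for almost every model even soft interventions on all subsets of the variables leave the effect undetermined. This gives a sound and complete identification algorithm that takes no graph as input. The proofs rest on a composition property of arbitrarily reweighted latent variable models.

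## 1 Introduction

A main reason to learn a causal graph is to predict the result of actions that have not been taken. When the graph is known, there is a complete theory of which effects can be computed from observational data [9, 19, 22]. When it is unknown, one can run experiments. Often only *soft* interventions are feasible. These change the mechanism of a variable in an unknown way, and leave it exposed to its observed and latent causes.

> **(a)** $W\to Z\to X\to Y$, with $X\leftrightarrow W\leftrightarrow Y$.
>
> **(b)** The graph in (a), with $X\leftrightarrow Y$ added.
>
> **(c)** $X_1\to Y_1$ and $X_2\to Y_2$, with $Y_1\leftrightarrow X_2\leftrightarrow X_1\leftrightarrow Y_2$.
>
> Figure 1: (a) The effect of $X$ on $Y$ can be recovered without knowing the graph. (b) The effect is not identifiable. (c) The joint effect is identifiable given the graph, but soft interventions cannot certify this.

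Kocaoglu et al. [11] compare distributions across soft interventions, and characterize the graphs that cannot be distinguished by a direct application of the do-calculus rules. Consider Figs. 1(a) and 1(b), with the observational distribution $P$ and a soft-interventional distribution $P_X$. The two graphs have the same augmented maximal ancestral graph, so they lie in the same class. Yet the effect of $X$ on $Y$ is not identifiable in (b), while in (a) it equals

$$\frac{\sum_w P(x,y\mid z,w)P(w)}{\sum_w P(x\mid z,w)P(w)}. \tag{1}$$

If (a) is the true graph, then (1) does not depend on $z$, and it does not change when $P$ is replaced by $P_X$. Both properties can be checked from data. This suggests a converse to identification theory as a whole: *if a formula behaves like a causal effect, must it be the causal effect?*

The difficulty is that the formula may come from a wrong graph. Its intermediate steps then have no causal meaning, and the usual separation criteria do not describe them. We develop a graphical description of these steps, and use it to answer the question. Under positivity and faithfulness, and for arbitrary sets of treatments and outcomes, our contributions are the following:

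- We prove that two tests on $P$ and $P_X$ decide whether a reweighting formula identifies the effect in the unknown true graph (Theorem 2).
- We give an exact graphical criterion for the effects that soft interventions determine. When it holds, one intervention on the treatments suffices. When it fails, all soft interventions together almost never suffice (Theorems 3 and 4).
- We give a sound and complete algorithm, and characterize the sets of experiments that can replace $P_X$ for every graph (Theorem 5 and Proposition 2).

## 2 Background and Related Work

**Causal graphs:** A causal graph $\mathcal G$ is a DAG over observed variables $V$ and latent variables $L$. As is standard, the latents are taken to be roots [4]. Its *projection* $G$ is the acyclic directed mixed graph (ADMG) that keeps the directed edges within $V$ and has $a\leftrightarrow b$ when $a,b$ share a latent parent.

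In an ADMG, a nonempty set is *connected* if the bidirected edges inside it connect it. The *districts* of a set $C$ are its maximal connected subsets. A *sink* of $C$ is a member with no child in $C$. We write $pa(C)$ for the observed parents of members of $C$.

**Soft interventions:** A *model* of $\mathcal G$ gives every variable a finite state space, possibly a singleton. It gives every latent a positive distribution. It gives every $v\in V$ two positive conditional distributions $\theta_v^0,\theta_v^1$ given its observed and latent parents.

For $I\subseteq V$, the distribution $P_I$ over $V$ uses $\theta^1_v$ for $v\in I$ and $\theta_v^0$ elsewhere. This is the controlled setting of [11], and $P=P_\emptyset$. A *design* is a family $\mathcal I\subseteq 2^V$ containing $\emptyset$, and the *data* are $(P_I)_{I\in\mathcal I}$. The target $P(y\mid do(x))$ is the effect of a hard intervention under the mechanisms $\theta^0$.

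**Causal factors:** For $C\subseteq V$, let $Q_I[C]$ be the product of the mechanisms that $P_I$ uses on $C$, averaged over the latents. Thus $Q_I[V]=P_I$ and $Q_I[\emptyset]=1$. These factors have three properties [22, 23]:

- **(Q1)** $Q_I[C]$ depends only on the states of $C\cup pa(C)$ and on $I\cap C$.
- **(Q2)** $Q_I[C]$ is the product of $Q_I[E]$ over the districts $E$ of $C$.
- **(Q3)** Summing $Q_I[C]$ over a sink $v$ of $C$ gives $Q_I[C\setminus v]$.

Let $D$ be the set of vertices with a directed path to $Y$ that avoids $X$, including $Y$ itself. Then

$$P(y\mid do(x))=\sum_{D\setminus Y}Q_\emptyset[D]. \tag{2}$$

**Related Work:** The closest results test particular formulas with the help of an auxiliary variable, which plays the role of our intervention indicator. Entner et al. [3] and Shah et al. [18] do so for adjustment on pre-treatment covariates. Bhattacharya and Nabi [1] do so for the front-door model, using a Verma constraint. Invariance is also the basis of invariant causal prediction [13], and Subbaswamy et al. [21] use the invariance of effects identified from a given graph.

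Identification from a partial ancestral graph is solved in [10], and under selection bias in [2]. Such graphs record only conditional independences. Freni et al. [6] study the verification of general formulas when the graph is given.

We use the fixing operation and the nested Markov constraints of Richardson et al. [14], which go back to [16, 23, 24]. That theory describes fixing steps that are valid in the true graph. Our proofs must also handle the invalid ones.

**Notations:** The sets $X,Y\subseteq V$ are disjoint and nonempty, and $I\triangle J$ is the symmetric difference. A function is *free of* $z$ if it does not depend on the state of $z$. "Almost every" refers to Lebesgue measure on the probability tables, for fixed state spaces.

## 3 Reweighting Constraints – Testing a Formula without a Graph

A *kernel* $q$ with random variables $C$ and context $Z$ is a positive conditional distribution of $C$ given $Z$. We write $q(T)$ for its margins and $q(T\mid A)$ for its conditionals, leaving the context implicit. We allow two operations:

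- *Marginalizing* $v\in C$ sums it out.
- *Fixing* $v\in C$ given $A\subseteq C\setminus v$ replaces $q$ by $q/q(v\mid A)$, and moves $v$ to the context.

A *reweighting* $\omega$ is any sequence of these operations, starting from a distribution over $V$. No graphical condition is imposed on it. For example, (1) is obtained by fixing $Z$ given $W$, marginalizing $W$, and fixing $X$ given $\emptyset$.

**Definition 1.** *A constraint is a statement of one of the following forms, where $I,J\in\mathcal I$:*

1. *$\omega(P_I)$ is free of a variable $z$ that is not among its random variables;*
2. *$\omega(P_I)=\omega'(P_J)$, where $\omega,\omega'$ end with the same random variables.*

*A constraint is entailed by $\mathcal G$ if it holds in every model of $\mathcal G$. A model of $\mathcal G$ is faithful if every constraint that its data satisfy is entailed.*

The two forms extend the two conditions of the $\mathcal I$-Markov property in [11]. Faithfulness only excludes numerical accidents. It does not assume that a reweighting which satisfies a constraint has a causal meaning.

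**Proposition 1.** *For every $\mathcal G$ and $\mathcal I$ there is a $k$ such that almost every model is faithful whenever all variables, observed and latent, have at least $k$ states.*

For general distributions, two variables can each be independent of a third without being jointly independent of it. Our main tool is that this cannot happen for entailed independences, however the distribution is reweighted.

**Theorem 1 (Composition).** *Let $\mathcal G$ be a causal graph, let $\omega$ be any reweighting, and put $q=\omega(P)$. Read every hypothesis and conclusion below as holding in all models of $\mathcal G$.*

1. *Let $z$ be a context variable. If $q(t)$ is free of $z$ for each $t\in T$, then $q(T)$ is free of $z$.*
2. *Let $K_1,K_2,T$ be disjoint sets of random variables. If $a\perp\!\!\!\perp b\mid T$ in $q$ for all $a\in K_1$ and $b\in K_2$, then $K_1\perp\!\!\!\perp K_2\mid T$ in $q$.*

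The proof shows that, up to limits, every reweighting of a latent variable model is a chain graph model with hidden variables.

**Definition 2.** *A design $\mathcal I$ covers $X$ if $X$ is a union of sets $I\triangle J$ with $I,J\in\mathcal I$.*

The design $\{\emptyset,X\}$ covers $X$. So does the design that intervenes on each treatment separately.

**Theorem 2.** *Suppose that $\mathcal I$ covers $X$ and that the data come from a faithful model of $\mathcal G$. Let $\omega$ be a reweighting that ends with random variables $Y$. Then $\omega(P)=P(y\mid do(x))$ in every model of $\mathcal G$ if and only if the data pass both tests:*

1. *$\omega(P)$ is free of all variables outside $X\cup Y$;*
2. *$\omega(P_I)=\omega(P_J)$ whenever $I\triangle J\subseteq X$.*

In particular, the two checks described after (1) certify that formula, with no knowledge of the causal order or the confounding. The first test cannot be dropped. If the only true edge is $Z\to Y$, then (1) is invariant but equals $P(y\mid z)$.

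## 4 Causal Effects Determined by Soft Interventions

General identification formulas multiply several kernels. To handle them, we consider a candidate ADMG $H$ on $V$, equipped with a topological order. It need not be the true graph.

A set is *reachable* in $H$ if it can be obtained from $V$ by repeatedly deleting a sink or passing to a district. Each such route defines a reweighting. Deleting a sink marginalizes it. Passing from $C$ to a district $E$ fixes the vertices of $C\setminus E$ from last to first, each given its predecessors in $C$. This turns $q$ into

$$\prod_{v\in E}q(v\mid \text{predecessors of } v \text{ in } C). \tag{3}$$

**Definition 3.** *$H$ fits the data if, for every reachable $C$ and all $I,J\in\mathcal I$:*

1. *all routes to $C$ turn $P_I$ into the same kernel $q_I[C]$;*
2. *$q_I[C]$ is free of the variables outside $C\cup pa(C)$;*
3. *$q_I[C]=q_J[C]$ whenever $C\cap(I\triangle J)=\emptyset$.*

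The true projection $G$ always fits, with $q_I[C]=Q_I[C]$, by (Q1)–(Q3). Two structures prevent us from trusting a graph that fits.

**Definition 4.** *Compute the set $D$ of (2) in $H$, and let $S\not\subseteq D$ be connected.*

- *$S$ is a hedge if all its sinks lie in one district of $D$.*
- *$S$ is a bridge if it has exactly two sinks, and they lie in different districts of $D$.*

*$H$ is admissible for $(X,Y)$ if it has no hedge and no bridge.*

Hedges are the classical obstruction to identification in a known graph [9, 19]. Without them, every district of $D$ is reachable, and $H$ proposes the formula

$$\Phi_H(P)=\sum_{D\setminus Y}\ \prod_{E\text{ a district of }D}q_\emptyset[E].$$

Fig. 1(a) and the front-door graph are admissible. Fig. 1(b) has the hedge $\{X,Y\}$.

Fig. 1(c), a standard example of a non-maximal ancestral graph [15], has no hedge and proposes $P(y_1\mid x_1)P(y_2\mid x_2)$. Its full vertex set, however, is a bridge. A confounder of $Y_1$ and $Y_2$ would invalidate the formula without affecting any constraint. In the terminology of [20], the two sinks of a bridge are densely connected.

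**Theorem 3.** *Suppose that $\mathcal I$ covers $X$ and that the data come from a faithful model of $\mathcal G$. If $H$ is any admissible graph that fits the data, then $\Phi_H(P)=P(y\mid do(x))$.*

The graph $H$ need not be minimal, or equivalent to the true graph, or consistent with the true causal order. The next theorem shows that admissibility is the exact boundary.

**Theorem 4.** *Suppose that the projection of $\mathcal G$ is not admissible for $(X,Y)$. There is a causal graph $\mathcal G^+$, equal to $\mathcal G$ or obtained by adding one latent confounder, with the following properties.*

1. *$\mathcal G$ and $\mathcal G^+$ entail the same constraints, for every design.*
2. *Fix any state spaces with at least two states per observed variable, and fix $x,y$. For almost every model $M$ of $\mathcal G$, some model $M^+$ of $\mathcal G^+$ has the same $P_I$ for all $I\subseteq V$, but a different value of $P(y\mid do(x))$.*

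The latent state spaces of $M^+$ may be larger than those of $M$. By the first property, $M^+$ is faithful whenever $M$ is. Since the two models give identical distributions, the obstruction applies to every method, including those that use inequality constraints.

## 5 Identification from Observations and One Experiment

The results above lead to a procedure that needs no structural knowledge.

> **Algorithm 1** Identification without a graph
>
> **function** Identify$(\mathcal I,(P_I)_{I\in\mathcal I},X,Y)$
>
> 1. **for** every ADMG $H$ on $V$, with any one topological order, **do**
> 2. &emsp;**if** $H$ is admissible for $(X,Y)$ and fits the data **then return** $\Phi_H(P)$
> 3. **return** FAIL

**Theorem 5.** *Suppose that $\mathcal I$ covers $X$ and that the data come from a faithful model of $\mathcal G$. Algorithm 1 returns $P(y\mid do(x))$ if the projection of $\mathcal G$ is admissible, and FAIL otherwise.*

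Thus a failure on $(P,P_X)$ is informative. It shows that Theorem 4 applies, so for almost every model further soft interventions would not determine the effect. The covering condition cannot be weakened.

**Proposition 2.** *Suppose that $\mathcal I$ does not cover $X$, and let $Y=V\setminus X$. There are a causal graph $\mathcal G$ with admissible projection and a causal graph $\mathcal G^+$ that entail the same constraints for $\mathcal I$ and satisfy property 2 of Theorem 4.*

The positive results also apply to continuous data. In a *continuous model*, all variables take values in $[0,1]$, and all latent distributions and mechanisms have continuous positive densities. Sums become integrals, and entailment keeps its meaning from Definition 1.

**Proposition 3.** *Faithful continuous models of $\mathcal G$ form an open dense set in the uniform norm. Theorems 2, 3 and 5 hold for them.*

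## 6 Conclusions

Under positivity and faithfulness, one soft intervention on the treatments can replace knowledge of the causal graph whenever the graph has no hedge and no bridge (Theorems 3 and 5). In the remaining cases, soft interventions with unknown mechanisms almost never determine the effect (Theorem 4).

The results concern exact distributions, and Algorithm 1 is an exhaustive search. Efficient search and finite-sample guarantees remain open. We also do not know whether $k=2$ suffices in Proposition 1, so we have not shown that faithfulness is generic for binary variables.

## 7 Appendix

### 7.1 Limits of Kernels and Proof of Proposition 1

Let $q$ and $q_n$ be kernels with the same random and context variables. We call $q$ a *limit* of the $q_n$ if the state spaces of each $q_n$ contain those of $q$, and $q_n\to q$ on the states of $q$. The extra states may vary with $n$. A limit of limits of a family is again a limit of that family.

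**Lemma 1.** *Marginalizing and fixing preserve limits.*

*Proof.* Fix a context state of $q$. Since $q$ sums to one, the mass that $q_n$ puts outside the states of $q$ tends to zero. Hence every margin of $q_n$ converges, on the states of $q$, to the corresponding positive margin of $q$. Both operations are formed from margins and their ratios. □

Consequently, constraints pass to limits. Note also that the data of any model are a limit of data of models on any larger state spaces: give the new states vanishing probability.

*Proof of Proposition 1.* Each operation removes a random variable, so there are finitely many constraints. For each one that is not entailed, choose a model that violates it. Let $k$ bound the sizes of the state spaces in these models.

By Lemma 1, each such constraint is violated by some model on any state spaces of size at least $k$. A constraint is a system of rational equations in the probability tables. As it does not hold identically, it holds on a null set. □

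### 7.2 Proof of Theorem 1

We use a factorized form of chain graph models [7, 12], with hidden variables. A *scheme* $\Sigma$ consists of:

- a context $Z$;
- random variables $N$, partitioned into ordered *blocks*, and a visible subset $C\subseteq N$;
- for each block $B$, a list $\mathcal E_B$ of *scopes*.

Each scope of $B$ meets $B$ and lies in the union of $B$, the earlier blocks and $Z$. The sets $e\cap B$, for $e\in\mathcal E_B$, must cover $B$ and form a connected hypergraph.

Put $pa(B)=(\bigcup\mathcal E_B)\setminus B$. A block that meets $pa(B)$ is a parent of $B$. Ancestors are defined accordingly, and include $B$ itself.

A *realization* chooses finite state spaces and a positive function $\psi_e$ on each scope. It defines

$$p(N)=\prod_B\frac{1}{\kappa_B}\prod_{e\in\mathcal E_B}\psi_e,\qquad \kappa_B=\sum_{\text{states of }B}\ \prod_{e\in\mathcal E_B}\psi_e ,$$

where $\kappa_B$ is a function of $pa(B)$. Let $\mathcal K(\Sigma)$ be the set of visible margins $p(C)$ of all realizations.

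**Lemma 2.** *Let $\phi$ fix $z\in C$ given $A\subseteq C\setminus z$. There is a scheme $\Sigma'$ such that $\phi(\mathcal K(\Sigma))\subseteq\mathcal K(\Sigma')$, and every member of $\mathcal K(\Sigma')$ is a limit of members of $\phi(\mathcal K(\Sigma))$.*

*Proof.* Let $N_0$ be the union of the ancestors of the blocks that meet $A\cup\{z\}$. Form a list $\mathcal M$ of *entries*, consisting of the scopes of $B$ and the set $pa(B)$ for every block $B\subseteq N_0$. Then $p(N_0)$ is a product with one factor per entry, namely $\psi_e$ or $1/\kappa_B$.

Join two vertices of $N_0\setminus A$ if they lie in a common entry, and let $W$ be the component of $z$. Every entry that meets $W$ lies in $W\cup A\cup Z$. Hence $W$ is independent of $N_0\setminus(W\cup A)$ given $A$, and

$$\frac{p(N)}{p(z\mid A)}=p(N_0\setminus W)\;p(W\setminus z\mid z,A)\;p(N\setminus N_0\mid N_0). \tag{4}$$

Let $\Sigma'$ have context $Z\cup\{z\}$, visible set $C\setminus z$, and three groups of blocks, in this order:

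1. the blocks of $N_0$, with each $w\in W$ replaced by a hidden copy $w'$;
2. the components of $W\setminus z$, each having as scopes the entries that meet it;
3. the blocks outside $N_0$, unchanged.

After the hidden copies are summed out, these groups realize the three factors of (4). This proves the inclusion.

For the limit statement, take any realization of $\Sigma'$. Write $p'$, $\psi'_e$ and $\kappa'_B$ for the law, functions and normalizers of its first group. Write $h_e$ for the functions of its second group, and put $h_e=1$ when $e\cap W=\{z\}$. We must imitate both groups with a single copy of $W$.

**Step 1: Target factors.** The *ordinary* states of $w\in W$ are the disjoint union of the states of $w'$, called *primed*, and those of $w$, called *plain*. The ordinary states of any other variable are its given states.

Call an ordinary configuration of an entry $e$ primed if all of $e\cap W$ is primed. This includes the case $e\cap W=\emptyset$. Call it plain if $e\cap W$ is nonempty and all plain, and *mixed* otherwise. With $m=|\mathcal M|$, define

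$$g_e=\begin{cases}\psi'_e&\text{if primed, and } e\text{ is a scope},\\ 1/(\kappa'_B+\sqrt\varepsilon)&\text{if primed, and } e\text{ is the entry }pa(B),\\ \varepsilon h_e&\text{if plain},\\ \varepsilon^{m+1}&\text{if mixed}.\end{cases}$$

For a block $B\subseteq N_0$ and an ordinary configuration $c$ of $pa(B)$, put

$$d_B(c)=\frac1{g_{pa(B)}(c)}-\sum_{\text{ordinary states of }B}\ \prod_{e\in\mathcal E_B}g_e .$$

This is positive for small $\varepsilon$. If $c$ is primed, the sum is $\kappa'_B+O(\varepsilon)$, so $d_B(c)=\sqrt\varepsilon-O(\varepsilon)$. Otherwise the first term tends to infinity and the sum stays bounded.

**Step 2: Realizing the factors in $\Sigma$.** Give every variable of a block $B\subseteq N_0$ some *failure* states: a state $\bot_c$ for each ordinary configuration $c$ of $pa(B)$, and one more state $\bot$. Choose a scope $e_0\in\mathcal E_B$. For $\eta>0$ and $e\in\mathcal E_B$, define $\psi_e$ as follows.

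- On ordinary configurations, it equals $g_e$.
- If all of $e\cap B$ equals $\bot_c$ and $e\setminus B$ agrees with $c$, it equals $d_B(c)$ for $e=e_0$ and $1$ for other $e$.
- If all of $e\cap B$ equals $\bot$, it equals $\sqrt\eta$ for $e=e_0$ and $1$ for other $e$.
- In every other case, it equals $\eta$.

Blocks outside $N_0$ keep their states and functions, extended by $1$ to the new states of their parents.

Let $\eta\to0$ with $\varepsilon$ fixed. Since $B$ is connected, a state of $B$ that avoids every factor $\eta$ is entirely ordinary, constantly $\bot_c$, or constantly $\bot$. There are two cases.

If the parents are in an ordinary configuration $c$, only the ordinary states and the constant state $\bot_c$ keep positive weight. Their total weight is $1/g_{pa(B)}(c)$.

If some parent has failed, the constant state $\bot$ has weight $\sqrt\eta$, and all others have weight $O(\eta)$. Thus $B$ fails with probability tending to one.

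The limiting law $p_\varepsilon$ therefore gives probability $\prod_{e\in\mathcal M}g_e$ to each ordinary configuration of $N_0$. Moreover, a block fails as a whole, and its descendants then fail too. By the definition of $N_0$, if $A\cup\{z\}$ is ordinary, then almost surely all of $N_0$ is ordinary.

**Step 3: The limit $\varepsilon\to0$.** The probabilities of the ordinary configurations with all of $W$ primed converge to $p'$. Their total mass tends to one, so $p_\varepsilon(A)\to p'(A)$.

Now condition on an ordinary state of $A$ and a plain state of $z$. This event has positive probability under $p_\varepsilon$, so conditioning commutes with $\eta\to0$. The conditional law on $N_0$ is proportional to $\prod_e g_e$, and it splits into two independent parts.

The entries that miss $W$ give a law converging to $p'(N_0\setminus(W\cup A)\mid A)$.

Suppose that $j\le m$ entries meet $W$. A plain configuration of $W$ has weight $\varepsilon^j\prod_e h_e$. Any other configuration has a mixed entry, because $W$ is connected and $z$ is plain, so its weight is $O(\varepsilon^{m+1})$. The law of $W\setminus z$ thus converges to that of the second group of $\Sigma'$.

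Finally, $\phi$ returns $p(A)\,p(C\setminus(A\cup z)\mid A,z)$. Taking $\eta$ small enough for each $\varepsilon$, this converges to the chosen member of $\mathcal K(\Sigma')$. □

*Proof of Theorem 1.* The distributions $P$ of the models of $\mathcal G$ form $\mathcal K(\Sigma_0)$, where each block is a single vertex, whose one scope consists of itself and its parents. Marginalizing only changes the visible set.

By Lemmas 1 and 2 and induction along $\omega$, there is a scheme $\Sigma$ such that $\mathcal K(\Sigma)$ contains all kernels $\omega(P)$ and consists of limits of such kernels. A margin is therefore free of $z$ for all $\omega(P)$ if and only if it is free of $z$ throughout $\mathcal K(\Sigma)$.

**(Part 1)** We use the familiar argument of copying a value along a path [8]. Suppose that $z\in pa(B)$ for an ancestor $B$ of the block of some $t\in T$. Then there are distinct vertices $z=v_0,v_1,\dots,v_r=t$ such that $v_{i-1}$ and $v_i$ share a scope of the block of $v_i$.

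Make these vertices binary, and give all others one state. Let each consecutive pair contribute to its scope a factor $1$ if the two agree and $\eta$ otherwise. As $\eta\to0$, we get $t=z$ with probability tending to one. This contradicts the hypothesis.

Hence no ancestor of a block meeting $T$ has $z$ among its parents. The joint law of these ancestors is free of $z$, and so is $q(T)$.

**(Part 2)** Conditioning on a set amounts to fixing its members in turn given $\emptyset$, so Part 1 applies to conditionals of $q$.

For $b\in K_2$, each $q(a\mid T,b)$ with $a\in K_1$ is free of $b$. Hence $q(K_1\mid T,b)$ is free of $b$, that is, $K_1\perp\!\!\!\perp b\mid T$. It follows that each $q(b\mid T,K_1)$ is free of every $a\in K_1$. By Part 1 again, so is $q(K_2\mid T,K_1)$. □

### 7.3 Proof of Theorem 2

Given a model and a value $x$, shrink the state space of each treatment to its value in $x$. Let $P^x$ be the distribution of the resulting model. Its margin on $V\setminus X$ is $P(\cdot\mid do(x))$.

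Call a model *frozen* if every treatment has one state. Frozen models correspond to the models of the graph obtained by deleting $X$ from $\mathcal G$, and operations on one-state variables do nothing. Theorem 1 therefore also holds with "all models" replaced by "all frozen models".

**Lemma 3.** *Suppose that $\mathcal I$ covers $X$, and that $\mathcal G$ entails $\omega(P_I)=\omega(P_J)$ whenever $I\triangle J\subseteq X$. Then, in every model, $\omega(P)$ evaluated at $X=x$ equals $\omega(P^x)$.*

*Proof.* Any two choices of mechanisms that differ only on $I\triangle J$ generate $P_I$ and $P_J$ in a common model. Hence changing the mechanisms on such a set $I\triangle J\subseteq X$ leaves $\omega(P)$ unchanged. These sets cover $X$, so all mechanisms of $X$ can be changed freely. Let them tend to point masses at $x$. Then $P^x$ is a limit of the resulting distributions, and Lemma 1 applies. □

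*Proof of Theorem 2.* **(Only if)** The effect is a function of $x$ and $y$ alone, and it does not involve the mechanisms of $X$. Each $P_I$ is the observational distribution of some model of $\mathcal G$, so both tests hold.

**(If)** By faithfulness, both tests are entailed. By Lemma 3, it suffices to prove that $\omega(P)=P(Y)$ in all frozen models. This is a statement of the same type as the g-null theorem [16, 17].

Let $P=q_0,q_1,\dots,q_r=\omega(P)$ be the successive kernels. We show by downward induction that $q_i(Y)=q_r$ in all frozen models. A marginalization does not change the margin on $Y$.

Suppose that step $i$ fixes $z$ given $A$. The margin $q_i(Y)=q_r$ is free of $z$, either by the first test or because $z\in X$ has one state. The margin $q_i(A)=q_{i-1}(A)$ is also free of $z$. By Theorem 1, so is $q_i(A\cup Y)$. Hence

$$q_{i-1}(A\cup Y)=\sum_z q_{i-1}(z\mid A)\,q_i(A\cup Y)=q_i(A\cup Y).$$

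This completes the induction, and $i=0$ gives the claim. □

### 7.4 Proof of Theorem 3

**Lemma 4.** *The following hold in any ADMG.*

1. *If $S$ is connected and its sinks lie in a reachable set $C$, then $S\subseteq C$.*
2. *If there is no hedge and $C$ is reachable, then every district of $D\cap C$ is reachable.*

*Proof.* For the first claim, follow a route from $V$ to $C$, and suppose that the current set contains $S$. A deleted sink cannot lie in $S$, since it would be a sink of $S$ outside $C$. A chosen district contains the sinks of $S$, and so contains the connected set $S$.

For the second claim, let $E$ be a district of $D\cap C$. Starting from $C$, delete sinks outside $E$ and pass to the district containing $E$, until nothing changes. The final set $S\supseteq E$ is reachable and connected, and its sinks lie in $E$. It is not a hedge, so $S\subseteq D\cap C$. Therefore $S=E$. □

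*Proof of Theorem 3.* By faithfulness, the constraints of Definition 3 are entailed. From this fact alone, we prove the conclusion in every model of $\mathcal G$. All graphical terms below refer to $H$, and $q[C]$ means $q_\emptyset[C]$.

For reachable $C$, let $r(C)$ be the product of $q[E]$ over the districts $E$ of $D\cap C$. This is defined by Lemma 4. Since $pa(D)\subseteq D\cup X$, it is free of all variables outside $D\cup X$.

> **Claim:** In every frozen model, and for every reachable $C$, the margin of $q[C]$ on $D\cap C$ equals $r(C)$.

We use induction on $|C|$. By (3) and the chain rule, $q[C]$ is the product of the kernels of its districts. This proves the claim when $C\subseteq D$. Otherwise there are three cases.

**Case 1: $C$ has a sink $v\notin D$.** Marginalize $v$ and apply the claim to $C\setminus v$.

**Case 2: $C$ has several districts $C_j$.** By induction, $q[C_j](D\cap C_j)=r(C_j)$. Starting from $q[C]=\prod_jq[C_j]$, sum out the vertices of $C\setminus D$ from last to first. We show that each sum acts only on the factor of its own district.

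Suppose that this has held so far. Let $z\in C_i$ be next, and let $j\ne i$. The current $j$-th factor is the margin of $q[C_j]$ on $(D\cap C_j)\cup U$, where $U$ consists of the members of $C_j$ that precede $z$.

The margin on $U$ is free of $z$ by (3). The margin on $D\cap C_j$ is $r(C_j)$, which is free of $z$ because $z\notin D$ and the model is frozen. By Theorem 1, the $j$-th factor is free of $z$, as required.

After all the sums, we are left with $\prod_jr(C_j)=r(C)$.

**Case 3: $C$ is connected and its set $K$ of sinks lies in $D$.** Since $C$ is not a hedge, $K$ meets at least two districts of $D$. Since it is not a bridge, $|K|\ge3$. Choose a district $D_1$ of $D$ that meets $K$, and put

$$K_1=K\cap D_1,\qquad K_2=K\setminus D_1,\qquad T=(D\cap C)\setminus K.$$

For $K'\subseteq K$, the set $C'=(C\setminus K)\cup K'$ is reachable. Grouping the districts of $T\cup K'$ according to whether they lie in $D_1$, we can write

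$$r(C')=\alpha(K'\cap K_1)\,\beta(K'\cap K_2).$$

Put $q=q[C]$. By induction, $q(T\cup K')=r(C')$ whenever $K'\ne K$.

Take $a\in K_1$ and $b\in K_2$. Since $\{a,b\}\neq K$, we obtain

$$q(T\cup\{a,b\})\,q(T)=q(T\cup a)\,q(T\cup b).$$

Thus $a\perp\!\!\!\perp b\mid T$ in all frozen models. Theorem 1 gives $K_1\perp\!\!\!\perp K_2\mid T$, and so

$$q(T\cup K)=\frac{q(T\cup K_1)\,q(T\cup K_2)}{q(T)}=\alpha(K_1)\,\beta(K_2)=r(C).$$

This proves the claim.

Now take any model and any $x$. The claim with $C=V$ expresses $P^x(D)$ as the product of the kernels $q[E]$ computed from $P^x$, over the districts $E$ of $D$. Each $E$ is disjoint from $X$. By the third condition of Definition 3 and Lemma 3, these kernels equal those computed from $P$ at $X=x$. Summing over $D\setminus Y$ gives $P(y\mid do(x))=\Phi_H(P)$. □

### 7.5 Proof of Theorem 4

We perturb a model by hidden random signs. The device is adapted from the parity construction for hedges [19] and the tangent space calculation of Evans [5]. We need an exact version that works at every positive model.

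Assume that each observed variable has at least two states. Treat the indicator $f_v$ of $v\in I$ as an extra argument, and drop the subscript $I$. A *factor system* for $G$ is a family of functions $R[C]$, indexed by the reachable sets, that satisfies (Q1)–(Q3) with $R[\emptyset]=1$.

For connected $S$, let $\mathcal L_S$ be the space of real functions of the states of $S\cup pa(S)$ and of $f_S$ that sum to zero over each sink of $S$. For each $v$, fix a nowhere zero function $a_v$ of its state with sum zero.

**Lemma 5.** *Let $M$ be a model of $\mathcal G$ with factors $Q$. Let $R$ be a factor system close enough to $Q$. Prescribe a small enough $\ell_S\in\mathcal L_S$ for each connected set $S$ that is not reachable. Then there are $\ell_S\in\mathcal L_S$ for the remaining connected sets, and a model of $\mathcal G$ with factors $\widetilde Q$, such that $\widetilde Q[C]=R[C]$ for reachable $C$, and*

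$$\widetilde Q[C]=\sum_{\mathcal S}\ Q\big[C\setminus\textstyle\bigcup\mathcal S\big]\displaystyle\prod_{S\in\mathcal S}\ell_S\qquad\text{for all }C\subseteq V. \tag{5}$$

*Here $\mathcal S$ ranges over the families of disjoint connected subsets of $C$. If $R=Q$ and the only nonzero prescribed function is $\ell_E$, then $\ell_S=0$ unless $S\supseteq E$.*

*Proof.* We first show that $\mathcal L_S$ is spanned by products $\prod_{v\in S}s_v$, where $s_v$ depends on $v$, $pa(v)$ and $f_v$, and sums to zero over $v$. Such products lie in $\mathcal L_S$.

Conversely, $\mathcal L_S$ is spanned by products of functions of one argument each, in which the function $\gamma_u$ of the state of $u$ has sum zero when $u$ is a sink. Distribute these factors as follows.

- The function of $f_v$ goes into $s_v$.
- For a sink $u$, put $\gamma_u$ into $s_u$.
- For any other $u\in S$, put $a_u$ into $s_u$, and put $\gamma_u/a_u$ into the factor of a child in $S$.
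- For $u\in pa(S)\setminus S$, put $\gamma_u$ into the factor of a child in $S$.

Next we realize (5) for any small family $(\ell_S)$. Using a fixed basis of such products, write $\ell_S=\sum_j\prod_{v\in S}s_{S,j,v}$ with all factors small. For each $(S,j)$, place independent uniform signs on the edges of a bidirected spanning tree of $S$. Append each sign to a latent parent of both endpoints.

Let $\xi_{S,j,v}$ be the product of the signs at $v$, which is $1$ if $S=\{v\}$. Replace the mechanism of $v$ by

$$\theta_v^{f_v}+\sum_{S\ni v}\sum_j\xi_{S,j,v}\,s_{S,j,v}.$$

This is positive and normalized. Expand the product over $v\in C$ and average over the signs. A term survives only if each pair $(S,j)$ is selected by all vertices of $S$ or by none. This gives (5).

Finally, choose $\ell_S$ for the reachable connected sets in order of size. In (5) we have $\widetilde Q[S]=\ell_S+U_S$, where $U_S$ involves only smaller sets. Let $v$ be a sink of $S$. Property (Q3), applied with $\ell_S=0$, gives $\sum_vU_S=\widetilde Q[S\setminus v]$.

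The districts of $S\setminus v$ are reachable and smaller than $S$. Hence, by induction and (Q2),

$$\sum_vU_S=R[S\setminus v]=\sum_vR[S].$$

We may therefore take $\ell_S=R[S]-U_S\in\mathcal L_S$. These choices are continuous in the inputs, and vanish when $R=Q$ and the prescribed functions vanish. So they are small. The last assertion follows from the same recursion. □

*Proof of Theorem 4.* **Case 1: $G$ has a hedge.** Take $\mathcal G^+=\mathcal G$. Let $E$ be the district of $D$ that contains the sinks of the hedge. By Lemma 4, $E$ is not reachable.

For each $u\in D\setminus Y$, choose a child $c(u)\in D$. Define

$$s_v=a_v\prod_{u:\,c(u)=v}a_u\quad(v\in D),\qquad \ell=\prod_{v\in E}s_v\in\mathcal L_E .$$

Apply Lemma 5 with $R=Q$, with $\ell_E=t\ell$ for a small $t\neq0$, and with all other prescribed functions zero. Since $V$ is reachable, every $P_I$ is preserved.

The only connected subset of $D$ that contains $E$ is $E$ itself. By (2) and (5), the effect changes by

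$$t\sum_{D\setminus Y}\ell\;Q_\emptyset[D\setminus E].$$

The sum is a polynomial in the tables of $M$, so it remains to show that it is not identically zero. Give each $v\in D\setminus E$ the uniform mechanism plus $\varepsilon s_v$. The coefficient of $\varepsilon^{|D\setminus E|}$ in the sum is then

$$\sum_{D\setminus Y}\prod_{v\in D}s_v=\prod_{v\in Y}a_v\prod_{u\in D\setminus Y}\Big(\sum_u a_u^2\Big)\ne0 .$$

**Case 2: $G$ has a bridge $S$ with sinks $a,b$.** Obtain $\mathcal G^+$ by adding a latent parent of $a$ and $b$, and let $G^+$ be its projection. In $G^+$, the set $S$ is a hedge. The model $M$ is a model of $\mathcal G^+$ in which the new latent has one state. Case 1 therefore gives property 2.

For property 1, Lemma 4 shows that a reachable set of $G$ containing $a$ and $b$ contains $S$. So $a$ and $b$ already lie in one district of that set. By induction along routes, $G$ and $G^+$ have the same reachable sets, with the same districts, sinks and parents. They therefore have the same factor systems.

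Fix state spaces for $\mathcal G^+$, and take a model whose tables are close to uniform. Its factor system is close to that of the uniform model of $\mathcal G$. By Lemma 5, its data are those of a model of $\mathcal G$.

Hence any constraint entailed by $\mathcal G$ holds on an open set of tables for $\mathcal G^+$. As the constraint is rational, it holds for all tables. Lemma 1 extends this to models with one-state observed variables. The reverse entailment holds because every model of $\mathcal G$ is a model of $\mathcal G^+$. □

### 7.6 Proofs for Section 5

*Proof of Theorem 5.* Any returned formula is correct by Theorem 3. If $G$ is admissible, the search succeeds, because $G$ fits.

Suppose that $G$ is not admissible but some admissible $H$ fits. By faithfulness, $\mathcal G$ entails the constraints of Definition 3 for $H$. So does the graph $\mathcal G^+$ of Theorem 4. By the proof of Theorem 3, $\Phi_H$ equals the effect in every model of both graphs. This contradicts property 2 of Theorem 4. □

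*Proof of Proposition 2.* Choose $u\in X$ that lies in no set $I\triangle J\subseteq X$. If two members of $\mathcal I$ agree on $Y$, then they agree at $u$.

Write $Y=\{v_1,\dots,v_k\}$. Let $G$ have the edges $v_i\to v_{i+1}$ and $v_i\leftrightarrow v_{i+1}$ for $i<k$, and $u\to v_k$. Let $G^+$ also have $u\leftrightarrow v_k$. Use one latent per bidirected edge. Then $G$ is admissible, while $Y\cup u$ is a hedge in $G^+$. Case 1 of Section 7.5 gives property 2.

To compare constraints, take a nearly uniform model of $\mathcal G^+$, with factors $Q^+$. The reachable connected sets of $G$ are the singletons in $X$ and the sets $\{v_1,\dots,v_i\}$. Put $R=Q^+$ on all of these except $Y$, and put

$$R_I[Y]=Q^+_{I^*}[Y\cup u]\,\big/\,Q^+_{I^*}[\{u\}].$$

Here $I^*$ is a member of $\mathcal I$ that agrees with $I$ on $Y$, or $I\cap Y$ if there is none. By the choice of $u$, this is well defined and depends on $I$ only through $I\cap Y$.

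Summing $R[Y]$ over $v_k$ gives $Q^+[Y\setminus v_k]$. Extending by products, $R$ is therefore a factor system for $G$. For $I\in\mathcal I$ it satisfies $R_I[V]=Q^+_I[V]$. By Lemma 5, these data come from a model of $\mathcal G$. Equality of the entailed constraints follows as in Case 2 of Section 7.5. □

*Proof of Proposition 3.* Identify a finite model with a model whose densities are step functions on a uniform grid. This identification commutes with reweighting. Every continuous model is a uniform limit of such models, obtained by averaging over cells.

Reweightings and effects are continuous in the uniform norm, since all densities are bounded away from zero. Hence entailed constraints hold in continuous models, and so does any formula that is correct in all finite models. The proofs of Theorems 2, 3 and 5 use faithfulness only to conclude that constraints are entailed. They therefore extend.

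Violating a constraint is an open condition. For density, take a constraint that is not entailed and a step model that violates it. This step model is an almost everywhere limit of continuous models with common positive upper and lower bounds. By dominated convergence, some continuous model $M_1$ also violates the constraint.

Given any continuous model $M$, mix each of its densities with that of $M_1$, using weights $1-t$ and $t$. The values of all reweighted kernels are analytic in $t\in[0,1]$. The constraint fails at $t=1$, so it fails for arbitrarily small $t$. There are finitely many constraints, so the faithful models form a finite intersection of open dense sets. □
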